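# Minimal Order Anticipatory Learning in General Evolutionary Games

Claude

*Autonomous unpublished manuscript*

**Abstract**— We study how much memory anticipatory learning needs to make a completely mixed Nash equilibrium locally exponentially stable. Earlier work gives an eigenvalue test for a single, fast derivative action term. We give a necessary and sufficient test for stable linear forecasting filters of every order, shared by all players and actions. Order $r$ suffices exactly when a chain of $r$ discs and one half-plane covers the nonnegative real axis and misses the eigenvalues of the unmodified dynamics. A sum of $r$ derivative action terms with explicit parameters then works. For replicator dynamics, we also admit stable filters that are nonlinear, matrix valued, and player specific, and we find the least memory that stabilizes all games with a prescribed spectrum. Finally, on certain compact families of single population rock-paper-scissors games, derivative action uses the least memory of any stable filter, up to a factor of two and an additive constant.

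### I. LEARNING IN GAMES AND CONTROLLER ORDER

A Nash equilibrium describes strategies that no player wishes to leave. It does not explain how players who start elsewhere would reach them. Models of learning supply such dynamics, but for mixed equilibria they often fail to converge. Jordan [7] gave a three-player example. Hart and Mas-Colell [6] showed that the difficulty persists for smooth "uncoupled" dynamics, in which players do not know each other's rewards, as long as the only state is the strategy profile.

Auxiliary states can remove this obstacle. In "derivative action" learning [3], [11], players respond to a short-term forecast of their opponents. The main theorem of Arslan and Shamma [3] characterizes, through the eigenvalues of the unmodified dynamics, when one fast derivative action term gives local stability. Its condition can fail even when none of the unstable eigenvalues is real.

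Later work considers more general filters. Toonsi and Shamma [13], [14] show that every regular completely mixed equilibrium can be locally stabilized by linear filters designed for the game and for each player. These filters may have to be unstable, and their least order is not determined. Closest to the present setting, Abdelraouf, Gupta, and Shamma study single population replicator dynamics with one stable scalar filter of arbitrary order. They prove that strictly passive filters succeed in contractive games [1], and that no such stable filter succeeds when there is a positive real eigenvalue [2, Theorem 2].

This paper extends the theorem of [3] to every order and settles the cases between those of [1] and [2].

- For admissible dynamics, Theorem 1 characterizes when a stable shared filter of order $r$ stabilizes a game, or a family of games whose eigenvalues form a compact set. Sums of derivative action terms are as capable as any such filter. The least order is given by a scalar recursion, and it is finite exactly when no eigenvalue lies in $[0,\infty)$.
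- For replicator dynamics, Theorem 2 finds the least memory that stabilizes all games with a given spectrum, allowing stable filters that are nonlinear, matrix valued, and player specific. With three or more players, this freedom saves nothing.
- Theorem 3 treats a single population and includes a lower bound for general stable filters on compact families of games.

All stability statements are local and concern completely mixed equilibria.

The link to feedback control is that each eigenvalue acts as a complex gain in a scalar loop. It is classical that stabilizing a set of gains amounts to finding an analytic function that omits given values [4], [10]. Least degree versions of this problem have been studied for polynomials, in discrete-time delayed feedback [5], [12]. Our tools are also standard: the Gauss–Lucas theorem, separation of time scales, and pole placement in Hessenberg form. To our knowledge, the exact order criterion and the memory bounds are new.

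Sections II and III set up the models, and Section IV gives an example. Section V proves the main theorem. Section VI treats player-specific filters, Section VII treats single populations, and Section VIII concludes.

### II. MODELS OF LEARNING

There are $m$ players, each with $n\ge2$ actions. Let $\Delta\subset\mathbb R^n$ be the probability simplex and put $d=n-1$. Fix an $n\times d$ matrix $N$ with $N^TN=I$ and $N^T\mathbf 1=0$. The strategies evolve as
$$\dot x^i=F^i(x^i,x^{-i}),\qquad i=1,\dots,m, \tag{1}$$
where $F^i$ is continuously differentiable and $x^{-i}$ lists the opponents' strategies.

Let $x^*$ be an interior stationary point. Following [3], we call (1) *admissible* if each $F^i$ keeps $x^i$ in $\Delta$ for any bounded signal in its second argument, and if
$$N^T\frac{\partial F^i}{\partial x^i}\Big|_{x^*}N=-kI$$
for one constant $k\ge0$. Replicator dynamics and gradient play have $k=0$, and stochastic fictitious play has $k=1$. In the coordinates $N^T(x^i-x^{i*})$, the Jacobian of (1) is
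$$J=-kI+D. \tag{2}$$
The matrix $D$ is *hollow*, meaning that its $d\times d$ diagonal blocks vanish.

*Replicator Dynamics:* With pairwise reward matrices $M_{ij}$, player $i$ has payoff vector $\pi^i=\sum_{j\ne i}M_{ij}x^j$ and follows
$$\dot x^i_a=\big(\pi^i_a-(x^i)^T\pi^i\big)x^i_a .$$
Every real hollow $D$ occurs in this model. Indeed, in the game
$$M_{ij}=nND_{ij}N^T, \tag{3}$$
the uniform profile is a Nash equilibrium, and $J=D$ there.

### III. ANTICIPATORY LEARNING

*Derivative action of order $r$* is the modification
$$\dot x^i=F^i\Big(x^i,\ x^{-i}+\sum_{l=1}^r\gamma_l\,\dot y_l^{-i}\Big),\qquad \dot y^i_l=\lambda_l(x^i-y^i_l), \tag{4}$$
with $\gamma_l,\lambda_l>0$ and $y_l^i(0)\in\Delta$. It uses $rd$ auxiliary states per player. The case $r=1$ is the model of [3].

More generally, a *stable shared filter of order $r$* is a real scalar linear system with $r$ states, a Hurwitz state matrix, and a transfer function $\phi$ with $\phi(0)=1$. Each coordinate of $N^Tx^j$ passes through a copy of this system. The outputs define the forecast that replaces $x^j$ in the dynamics of the other players. Since $\phi(0)=1$, the profile $x^*$ remains stationary. For (4),
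$$\phi(s)=1+s\sum_{l=1}^r\frac{\gamma_l\lambda_l}{s+\lambda_l}. \tag{5}$$

A filter *stabilizes* a game if the resulting stationary point is locally exponentially stable. This holds exactly when the closed-loop Jacobian is Hurwitz [9, Corollary 4.3].

Write $\phi=q/p$, where $p$ is the characteristic polynomial of the filter's state matrix. Thus $p$ is monic and Hurwitz of degree $r$, $\deg q\le r$, and $q(0)=p(0)$. By a Schur complement, the closed-loop characteristic polynomial is
$$p(s)^{md}\det\big((s+k)I-\phi(s)D\big)=\prod_\mu f_\mu(s),$$
where $\mu$ runs over the eigenvalues of $J$ and
$$f_\mu(s)=(s+k)p(s)-(\mu+k)q(s). \tag{6}$$
So the filter stabilizes the game exactly when every $f_\mu$ is Hurwitz, i.e., has all its zeros in $\operatorname{Re}s<0$.

### IV. AN EXAMPLE

In Jordan's game [7], three players sit on a cycle, and each has two actions. Player $i$ receives
$$2c\,(x^i)^T\begin{pmatrix}0&1\\1&0\end{pmatrix}x^{i+1},$$
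where $c>0$ sets the stakes. The uniform profile is the only Nash equilibrium. Under replicator dynamics, the eigenvalues of $J$ are $-c$ and $ce^{\pm\mathrm i\pi/3}$.

Suppose that one shared filter must work for all $c\in[1,\kappa]$. The condition of [3] becomes $1/2<\gamma<2/\kappa$, which requires $\kappa<4$. We will show that order $r\ge1$ suffices if and only if
$$\kappa<4\,(7+4\sqrt3)^{r-1}. \tag{7}$$
For $r=1,2,3,4$, the thresholds are approximately $4$, $55.7$, $776$, and $10808$.

The same effect occurs within one game. Take six players who form two independent cycles, with $c=1$ and $c=5$. The equilibrium is again unique. No stable shared filter of order one stabilizes it, but derivative action of order two does.

### V. ANALYSIS: CONDITIONS FOR LOCAL CONVERGENCE AT EVERY ORDER

A *chain of order $r$* is a sequence
$$0=t_0<t_1<\dots<t_r<t_{r+1}=\infty .$$
For $j<r$, let $B_j\subset\mathbb C$ be the closed disc with diameter $[t_j,t_{j+1}]$. Let $B_r$ be the half-plane $\operatorname{Re}\mu\ge t_r$. The chain *avoids* a set $K$ if no $B_j$ meets $K$. Explicitly, every $\mu\in K$ must satisfy
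$$\operatorname{Re}\mu<t_r,\qquad(\operatorname{Re}\mu-t_j)(\operatorname{Re}\mu-t_{j+1})+(\operatorname{Im}\mu)^2>0\quad(0\le j<r). \tag{8}$$
Let $r^*(K)$ be the least order of a chain that avoids $K$, or $\infty$ if there is none. Inserting a point into a chain preserves avoidance, so every larger order is also possible.

We will also use the variable $z=1/(\mu+k)$. Put $w_j=1/(t_j+k)$, so that $w_{r+1}=0$, and $w_0=\infty$ if $k=0$. Then $B_j$ corresponds to the closed disc $Q_j$ with diameter $[w_{j+1},w_j]$. Here and below, a disc with diameter $[w,\infty]$ means the half-plane $\operatorname{Re}z\ge w$. If $0\notin K$, the chain avoids $K$ exactly when no $Q_j$ meets
$$Z=\{1/(\mu+k):\mu\in K,\ \mu\ne-k\}.$$

*Theorem 1: Consider a collection of admissible dynamics (1) with the same $k$, each with an interior stationary point. Suppose that the set $K$ of all eigenvalues of their Jacobians (2) is compact. For each integer $r\ge0$, the following are equivalent.*

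*T1: Some stable shared filter of order $r$ stabilizes every member of the collection.*

*T2: Some chain of order $r$ avoids $K$.*

*T3: Some derivative action (4) of order $r$ stabilizes every member of the collection.*

*Given a chain as in T2 with $r\ge1$, let $\delta>0$ be the distance from $Z$ to $Q_0\cup\dots\cup Q_r$. Then T3 holds with*
$$\gamma_l=w_l-w_{l+1},\qquad\lambda_l=\Lambda^l/w_1,\qquad\text{for any }\Lambda>\max\{1,(3w_1/\delta)^2\}. \tag{9}$$

For $r=1$ we have $t_1=(1-\gamma k)/\gamma$, and (8) reads
$$\frac{\operatorname{Re}\mu}{|\mu|^2}<\frac{\gamma}{1-\gamma k},\qquad\operatorname{Re}\mu<\frac{1-\gamma k}{\gamma}.$$
This is the condition of [3]. Thus, when no $\gamma$ satisfies it, no other value of $\lambda$ and no other stable shared filter of order one gives exponential stability.

The proof uses two lemmas. The first is a standard consequence of the Gauss–Lucas theorem.

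*Lemma 1: If a complex polynomial $f=\sum_{j=0}^\ell c_js^j$ of degree $\ell$ is Hurwitz, then $\operatorname{Re}(c_{j+1}\overline{c_j})>0$ for $0\le j<\ell$.*

*Proof:* By Gauss–Lucas, the zeros $s_1,\dots,s_{\ell-j}$ of $f^{(j)}$ have negative real parts. Hence $c_j\neq0$, and
$$\frac{(j+1)c_{j+1}}{c_j}=\frac{f^{(j+1)}(0)}{f^{(j)}(0)}=-\sum_i\frac1{s_i}$$
has positive real part. ∎

*Lemma 2: Let $k\ge0$, and let $c_0,\dots,c_{r+1}$ be real polynomials in $\mu$ of degree at most one. Suppose that $c_0(\mu)=-\beta\mu$ with $\beta>0$, that $c_{r+1}$ is constant, and that $c_j(-k)>0$ for $j\ge1$. If*
$$\operatorname{Re}\big(c_{j+1}(\mu)\overline{c_j(\mu)}\big)>0\qquad(\mu\in K,\ 0\le j\le r), \tag{10}$$
*then a chain of order $r$ avoids $K$.*

*Proof:* By (10), $0\notin K$. For $j\ge1$ there is a real number $v_j$ such that
$$c_j(\mu)=c_j(-k)\big(1-v_j(\mu+k)\big)=c_j(-k)(\mu+k)(z-v_j),$$
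and $v_{r+1}=0$. If $k>0$, the same formula holds for $j=0$ with $v_0=1/k$. Then (10) gives
$$\operatorname{Re}\big((z-v_{j+1})\overline{(z-v_j)}\big)>0\qquad(z\in Z).$$
This says that $Z$ misses the closed disc whose diameter joins $v_j$ and $v_{j+1}$. If $k=0$, put $v_0=\infty$. The case $j=0$ of (10) is then $\operatorname{Re}z<v_1$, so the same conclusion holds.

The $v_j$ need not be monotone, so define
$$w_j=\max\{0,\min\{v_0,\dots,v_j\}\}.$$
This sequence is nonincreasing, with $w_0=v_0$ and $w_{r+1}=0$. Whenever $w_{j+1}<w_j$, we have $v_{j+1}\le w_{j+1}<w_j\le v_j$. Hence the disc with diameter $[w_{j+1},w_j]$ also misses $Z$. Deleting repetitions and putting $t_j=1/w_j-k$ gives a chain of order at most $r$ that avoids $K$. Insert points if necessary. ∎

*Proof of Theorem 1:* Clearly T3 implies T1.

Assume T1, and let $c_j(\mu)$ be the coefficient of $s^j$ in (6). Then $c_0(\mu)=-p(0)\mu$ with $p(0)>0$, and $c_{r+1}=1$. A real monic Hurwitz polynomial has positive coefficients, so $f_{-k}=(s+k)p$ gives $c_j(-k)>0$ for $j\ge1$. Lemma 1 gives (10), and Lemma 2 gives T2.

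Assume T2. If $r=0$, every $J$ is Hurwitz and T3 holds, so let $r\ge1$. The sets $Z$ and $\bigcup Q_j$ are closed and disjoint. The first is compact if $k=0$, and the second is compact if $k>0$. Thus $\delta>0$, with $\delta=\infty$ if $Z$ is empty.

Take the parameters (9), and put $\varepsilon=\Lambda^{-1/2}$ and $\lambda_0=1/w_1$. Note that $\sum_l\gamma_l=w_1$ and $kw_1<1$. Define
$$h_l(s)=\frac{\lambda_l}{s+\lambda_l},\qquad H=\sum_{l=1}^r\gamma_lh_l,\qquad\psi(s)=\frac{\phi(s)}{s+k}=\frac{1+sH(s)}{s+k}.$$
We claim that
$$\operatorname{dist}\Big(\psi(s),\bigcup_jQ_j\Big)\le3w_1\varepsilon\qquad\text{whenever }\operatorname{Re}s\ge0,\ s+k\ne0. \tag{11}$$

For such $s$, each $h_l(s)$ lies in the disc with diameter $[0,1]$. Let $j$ be the largest index in $\{1,\dots,r\}$ with $|s|\ge\varepsilon\lambda_j$, or $j=0$ if there is none. Then
$$|1-h_l|\le|s|/\lambda_l\le\varepsilon\quad(l>j),\qquad|h_l|\le\lambda_l/|s|\le\varepsilon\quad(0\le l<j).$$

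If $j=0$, then $|H-w_1|\le w_1\varepsilon$. Since $|s|\le|s+k|$, the value $\psi(s)$ is within $w_1\varepsilon$ of
$$\frac{1+sw_1}{s+k}=w_1+\frac{1-kw_1}{s+k}\in Q_0 .$$

If $j\ge1$, then $H$ is within $w_1\varepsilon$ of $w_{j+1}+\gamma_jh_j\in Q_j$. Moreover, $|H|\le w_1$ and $|s|\ge\lambda_0/\varepsilon$, so
$$|\psi-H|=\frac{|1-kH|}{|s+k|}\le\frac2{|s|}\le2w_1\varepsilon .$$
This proves (11).

Now suppose $f_\mu(s)=0$ with $\mu\in K$ and $\operatorname{Re}s\ge0$. Since $p(s)\ne0$, we have $s+k=(\mu+k)\phi(s)$. If $s+k=0$, then $s=k=0$ and so $\mu=0$, contrary to T2. Otherwise $\psi(s)=1/(\mu+k)\in Z$, which contradicts (11) because $3w_1\varepsilon<\delta$. Hence every $f_\mu$ is Hurwitz. ∎

If $K$ contains a negative real number $\mu_0$, even unstable shared filters with $q(0)=p(0)$ cannot lower the order. In that case $f_{\mu_0}$ has positive coefficients, so $p(0)>0$, and Lemma 2 applies with $-\mu_0$ in place of $k$.

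The least order is found by always taking the largest available disc. For $t\ge0$, define
$$T(t)=\min_{\mu\in K,\ \operatorname{Re}\mu>t}\Big(\operatorname{Re}\mu+\frac{(\operatorname{Im}\mu)^2}{\operatorname{Re}\mu-t}\Big),$$
where an empty minimum is $\infty$. Let $\bar a=\max_{\mu\in K}\operatorname{Re}\mu$.

*Corollary 1: For nonempty compact $K$, the order $r^*(K)$ is finite if and only if $K\cap[0,\infty)=\emptyset$. In that case,*
$$r^*(K)=\min\{r:\tau_r>\bar a\},\qquad\text{where }\tau_0=0,\quad\tau_{j+1}=T(\tau_j).$$
*If $K$ is also finite, $r^*(K)$ is at most the number of distinct nonnegative real parts of its points.*

*Proof:* The sets $B_j$ of any chain cover $[0,\infty)$. Conversely, if $K$ misses this ray, it has positive distance from it. Sufficiently short equal steps that continue past $\bar a$ then form an avoiding chain.

Suppose $K$ misses the ray. Extend the expression defining $T$ by $\infty$ where $\operatorname{Re}\mu\le t$. It is then jointly continuous on $[0,\infty)\times K$ with values in $(0,\infty]$. So $T$ is continuous and nondecreasing, and $T(t)>t$. Condition (8) is equivalent to $t_{j+1}<T(t_j)$ for $j<r$, together with $t_r>\bar a$.

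For an avoiding chain, monotonicity gives $t_j\le\tau_j$, and hence $\tau_r>\bar a$. Conversely, let $r$ be least with $\tau_r>\bar a$. Using continuity, choose $t_r,t_{r-1},\dots,t_1$ in turn, with $t_j\in(\tau_{j-1},\tau_j)$ close enough to $\tau_j$ to satisfy these strict inequalities.

Finally, for finite $K$, each step of the recursion either reaches $\infty$ or passes the real part of the minimizing $\mu$. ∎

The obstruction from a positive real eigenvalue is that of [2]. The characteristic equation there is the case $k=0$ of (6), with payoff filter $g=(\phi-1)/s$. Corollary 1 therefore supplies the converse at any equilibrium with nonsingular $J$. For (5), $g=\sum_l\gamma_l\lambda_l/(s+\lambda_l)$ is passive. Thus a passive filter achieves exponential stability whenever any stable filter of that model does, and with the same order.

For sectors there is a closed formula. Given $0<\theta<\pi/2$ and $\kappa\ge1$, let
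$$S(\theta,\kappa)=\{\mu:1\le|\mu|\le\kappa,\ \theta\le|\arg\mu|\le\pi\},\qquad R=\frac{1+\sin\theta}{1-\sin\theta}.$$

*Corollary 2: Let $K\subset S(\theta,\kappa)$ be compact and contain $ce^{\mathrm i\theta}$ for all $c\in[1,\kappa]$. Then $r^*(K)$ is the least $r\ge1$ such that*
$$\kappa\cos^2\theta<R^{\,r-1}.$$

*Proof:* Here $\bar a=\kappa\cos\theta$ and $\tau_1=1/\cos\theta$. The disc with diameter $[t,Rt]$ is tangent to the rays $\arg\mu=\pm\theta$ at modulus $t\sqrt R$. So for $t\ge\tau_1$ we have $T(t)\ge Rt$, with equality if $t\sqrt R\le\kappa$. If instead $t\sqrt R>\kappa$, then both $T(t)$ and $Rt$ exceed $\bar a$. Hence $\tau_r$ and $R^{r-1}/\cos\theta$ first exceed $\bar a$ at the same $r$. ∎

*Jordan's Game:* Taking $\theta=\pi/3$ gives (7). For $\kappa=5$, the chain $t_1=1$, $t_2=4$ avoids $K$, with $\delta=1/20$. Thus $\gamma_1=3/4$, $\gamma_2=1/4$, $\lambda_1=\Lambda$, and $\lambda_2=\Lambda^2$ work for any $\Lambda>3600$. We have not optimized this bound on $\Lambda$. The same filter stabilizes the six-player game, for which $\tau_1=2<5/2=\bar a$ rules out order one.

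### VI. PLAYER-SPECIFIC FILTERS

One may ask whether sharing a scalar filter wastes memory. We now remove that restriction for replicator dynamics in the games (3).

A *general scheme* passes $N^Tx^j$ through a continuously differentiable system with $\rho_j$ states and $d$ outputs. The system may be nonlinear and may depend on $j$. We require a rest point with zero input and zero output, at which the linearization has a Hurwitz state matrix $A_j$ and a transfer matrix $\Phi_j$ with $\Phi_j(0)=I$. With $\Phi=\operatorname{diag}(\Phi_1,\dots,\Phi_m)$, the closed-loop characteristic polynomial is
$$\det\big(sI-D\Phi(s)\big)\prod_j\det(sI-A_j). \tag{12}$$
If the players instead filter their payoff vectors, as in [13], [14], then $D\Phi$ becomes $\Phi D$ and (12) is unchanged.

Let $\chi$ be the characteristic polynomial of some real hollow matrix, and let $K$ be its set of zeros. Let $\mathcal G_\chi$ consist of all games (3) whose $D$ has characteristic polynomial $\chi$. A stability test that uses only eigenvalues cannot distinguish among these games.

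*Theorem 2: Consider replicator dynamics and general schemes that stabilize the uniform profile in every game of $\mathcal G_\chi$.*

*(a) If $m\ge3$, every such scheme has $\Phi_1=\dots=\Phi_m=\phi I$ for one scalar $\phi$, and $\rho_j\ge d\,r^*(K)$ for every $j$. Derivative action of order $r^*(K)$ attains all these bounds.*

*(b) If $m=2$, the least value of $\rho_1+\rho_2$ is $d\,(r^*(K^2)+1)$, where $K^2=\{\mu^2:\mu\in K\}$. It is attained by derivative action of order $r^*(K^2)$ for one player and of order one for the other.*

*In either case, an infinite bound means that no such scheme exists.*

Call a matrix *scalar* if it is a multiple of $I$. A real nonscalar $X$ has a real vector $v$ with $v,Xv$ independent. Changing basis gives the following fact:

$(*)$ For any independent real vectors $u,u'$, some real matrix similar to $X$ maps $u$ to $u'$.

We also use that any realization of $\phi I_d$ has at least $d\deg\phi$ states, this being its McMillan degree [8, Chapter 6].

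*Proof of (a):* Take a stabilizing scheme. By (12) at $s=0$, every $D$ in the class is invertible. For small $s>0$, put
$$G(s)=s\Phi(s)^{-1}=\operatorname{diag}(G_1,\dots,G_m).$$
This matrix is real and invertible, and it tends to $0$ as $s\to0$. Stability gives
$$\det(G(s)-D)\ne0\qquad\text{for every }D\text{ in the class}. \tag{13}$$

*Step 1: A supply of games.* Let $L=md$. Order the coordinate vectors $e_1,\dots,e_L$ so that their owners $o(1),\dots,o(L)$ are $d-1$ copies of $(1,\dots,m)$, followed by $(1,\dots,m-2,m,m-1)$. Consecutive owners are distinct. Hence the matrix defined by
$$De_j=e_{j+1}+\sum_{i<j}h_{ij}e_i,\qquad e_{L+1}=0,$$
is hollow provided that $h_{ij}=0$ whenever $o(i)=o(j)$. The leading principal minors of $\operatorname{diag}(z_1,\dots,z_L)-D$ satisfy
$$P_0=1,\qquad P_j=z_jP_{j-1}-\sum_{i<j}h_{ij}P_{i-1}. \tag{14}$$

We claim that any choice of the first $L-2$ columns can be completed so that $D$ has characteristic polynomial $\chi$. With all $z_j=z$,
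$$P_L=z^2P_{L-2}-\sum_{i\le L-2}h_{i,L-1}\,zP_{i-1}-\sum_{i\le L-1}h_{iL}P_{i-1}.$$
The polynomials $P_0,\dots,P_{L-2}$ are monic and depend only on the first $L-2$ columns. Both $\chi$ and $z^2P_{L-2}$ have zero coefficient at $z^{L-1}$, because the corresponding traces vanish.

It therefore suffices to find, for each $0\le\ell\le L-2$, a free entry that multiplies a monic polynomial of degree $\ell$. If $o(\ell+1)\ne m-1$, use $h_{\ell+1,L}$. Otherwise $\ell\ge1$ and $o(\ell)=m-2\ne o(L-1)$, so use $h_{\ell,L-1}$. This proves the claim.

*Step 2: Each $\Phi_j$ is scalar.* We may assume $d\ge2$ and, by relabeling, $j=1$. In the first $L-2$ columns, take $h_{2m}=1$ and all other $h_{ij}=0$, and complete $D$ by Step 1. Then $D(e_m-e_1)=e_{m+1}$. So the first diagonal block of $D^{-1}$ maps $e_{m+1}$ to $-e_1$ and is not scalar.

Let $G^0=\operatorname{diag}(0,G_2,\dots,G_m)$. By continuity, for small $s>0$ the matrix $G^0-D$ is invertible, and the first diagonal block $W$ of its inverse is not scalar. The class is invariant under changes of basis in the first block. So (13) shows that every $X$ similar to $G_1(s)$ satisfies
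$$0\ne\det\big(\operatorname{diag}(X,G_2,\dots,G_m)-D\big)=\det(G^0-D)\det(I+XW).$$
Choose $u$ with $u,Wu$ independent. If $G_1(s)$ were not scalar, $(*)$ would give such an $X$ with $XWu=-u$, a contradiction. Thus $\Phi_1(s)$ is scalar for all small $s>0$. Being rational, it is scalar identically.

*Step 3: The scalars agree.* Write $G_j=g_jI$. Given any two players, label them $m-2$ and $m-1$. Take all $h_{ij}=0$ in the first $L-2$ columns and complete $D$ by Step 1. Now add a real number $t$ to $h_{L-1,L}$ and subtract $t$ from $h_{L-2,L-1}$. By (14), this changes $P_L$ by
$$t\,z_1\cdots z_{L-3}\,(z_L-z_{L-2}).$$
Setting all $z_j=z$ shows that the characteristic polynomial is still $\chi$. Setting $z_j=g_{o(j)}(s)$ shows that $\det(G(s)-D)$ changes by a nonzero multiple of $t\,(g_{m-1}-g_{m-2})$. By (13), no real $t$ makes this determinant vanish. Hence $g_{m-1}=g_{m-2}$.

We have shown that $\Phi=\phi I$. By (12), a minimal realization of $\phi$ is a stable shared filter that stabilizes the class. Theorem 1 gives $\deg\phi\ge r^*(K)$, so $\rho_j\ge d\,r^*(K)$. It also gives attainment. ∎

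*Proof of (b):* Here $\chi(z)=\tilde\chi(z^2)$, where $\tilde\chi$ is the characteristic polynomial of $D_{12}D_{21}$ and has zero set $K^2$. The class contains the game with $D_{12}=U$ and $D_{21}=U^{-1}M$, for every invertible $U$ and every $M$ with characteristic polynomial $\tilde\chi$. For a stabilizing scheme and small $s>0$, (12) gives
$$\det(Y-M)\ne0,\qquad Y=s^2\big(\Phi_1U\Phi_2U^{-1}\big)^{-1}.$$

If $Y$ were not scalar, we could choose $u$ with $u,Yu$ independent and apply $(*)$ to the companion matrix of $\tilde\chi$ to get $Mu=Yu$. So $Y$ is scalar, and every matrix similar to $\Phi_2(s)$ is a multiple of $\Phi_1(s)^{-1}$. If $\Phi_2(s)$ were not scalar, $(*)$ would give two such matrices mapping a vector $u$ to $u'$ and to $u+u'$, with $u,u'$ independent. These matrices are not proportional. Hence $\Phi_j=\phi_jI$ for $j=1,2$.

Let $p$ and $q$ be the products of the monic denominators and of the numerators of $\phi_1,\phi_2$, each in lowest terms. Put $\ell=\deg p$, so that $\rho_1+\rho_2\ge d\ell$. By (12), the polynomial
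$$s^2p(s)-\nu q(s)=\sum_{j=0}^{\ell+2}c_j(\nu)s^j$$
is Hurwitz for every $\nu\in K^2$. We have $c_0=-\nu q(0)$ and $c_1=-\nu q'(0)$, with $q(0)=p(0)>0$. Lemma 1 gives $q'(0)>0$, so $\ell\ge1$. Also, $c_j(0)>0$ for $j\ge2$, and $c_{\ell+1}$ is constant. Lemma 2, applied with $k=0$ to $c_1,\dots,c_{\ell+1}$, gives $r^*(K^2)\le\ell-1$. This is the lower bound.

For attainment, let $r=r^*(K^2)<\infty$. The proof of Theorem 1 supplies $\phi=q/p$ of the form (5) and order $r$ such that $zp(z)-\nu q(z)$ is Hurwitz for all $\nu\in K^2$. For $\eta>0$, take $\phi_1(s)=\phi(\sqrt\eta\,s)$, which again has the form (5). Let $\phi_2$ be derivative action of order one with $\gamma=\eta^{-1/2}$ and $\lambda=\eta^{-3/2}$. In the variable $z=\sqrt\eta\,s$, the factors of (12) are, up to constants,
$$z^2(1+\eta z)p(z)-\nu q(z)\big(\eta+(1+\eta^2)z\big),\qquad\nu\in K^2 .$$
As $\eta\to0$, this polynomial tends to $z\,(zp-\nu q)$. Its $r+3$ zeros behave as follows.

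- Of these, $r+1$ approach the zeros of $zp-\nu q$.
- One approaches the simple zero at the origin. By the implicit function theorem, it equals $-\eta+O(\eta^2)$.
- The last equals $-1/\eta+O(1)$, since the sum of all zeros is $-1/\eta+O(1)$.

All lie in the open left half-plane for small $\eta$. Since $K^2$ is finite, one $\eta$ works for every $\nu$. ∎

Theorem 2 concerns the whole class $\mathcal G_\chi$, in which rewards are unbounded. It gives no lower bound for filters tailored to one game, such as those of [13], [14].

### VII. SINGLE POPULATION DYNAMICS

For a single population, the model is $\dot x=F(x,x)$, and a forecast replaces the second argument. Admissibility is imposed on the first argument, so (2) holds with $D$ no longer hollow. Section V never used hollowness. Hence Theorem 1 and its corollaries hold without change.

For replicator dynamics, the reward matrix $nNDN^T$ has the uniform equilibrium with Jacobian $D$. General schemes are defined as before, now with one filter that has $\rho$ states.

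We can also give a lower bound with bounded rewards. For $n=3$, put
$$D_\mu=\begin{pmatrix}\operatorname{Re}\mu&-\operatorname{Im}\mu\\ \operatorname{Im}\mu&\operatorname{Re}\mu\end{pmatrix}.$$
Up to an additive constant, $3ND_\mu N^T$ is a multiple of the rock-paper-scissors matrix plus a reward for ties. Its Jacobian has eigenvalues $\mu$ and $\bar\mu$.

*Theorem 3: Consider single population replicator dynamics with a general scheme, at the uniform equilibrium.*

*(a) Let $\chi$ be a real monic polynomial of degree $d$ with zero set $K$. The least $\rho$ that stabilizes all games $nNDN^T$ in which $D$ has characteristic polynomial $\chi$ is $d\,r^*(K)$.*

*(b) Let $n=3$, $0<\theta<\pi/2$, $\kappa\ge1$, and $\ell=\lfloor\log\kappa/\log R\rfloor$. Every scheme that stabilizes the compact family $\{3ND_\mu N^T:\mu\in S(\theta,\kappa)\}$ has $\rho\ge\ell$. Derivative action stabilizes this family with at most $2\ell+4$ states.*

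*Proof:* (a) For a stabilizing scheme and small $s>0$, we have $\det(s\Phi(s)^{-1}-D)\ne0$ for every $D$ in the class. As in the proof of Theorem 2(b), applying $(*)$ to the companion matrix of $\chi$ forces $\Phi$ to be scalar. Now apply Theorem 1.

(b) Corollary 2 gives $r^*\le\ell+2$, which proves the upper bound.

For the lower bound, let $p$ be the characteristic polynomial of the filter's state matrix. The closed-loop polynomial is
$$E_\mu(s)=p(s)\big(s^2-s\operatorname{tr}(D_\mu\Phi(s))+|\mu|^2\det\Phi(s)\big).$$
It is real and monic of degree $\rho+2$, and $E_\mu(0)=p(0)|\mu|^2$. Its coefficient of $s^j$ has the form
$$\alpha_j+\operatorname{Re}(\overline{\beta_j}\mu)+\zeta_j|\mu|^2,\qquad\alpha_j,\zeta_j\in\mathbb R,\quad\beta_j\in\mathbb C.$$
These coefficients are positive on $S(\theta,\kappa)$. For $t\in[1,\kappa]$, every point of the circle $|\mu|=t$ is within angle $\theta$ of a point of $S(\theta,\kappa)$ on that circle. Applying this to a point that minimizes the $j$th coefficient gives
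$$\alpha_j-|\beta_j|\,t\cos\theta+\zeta_jt^2>0\qquad(1\le t\le\kappa). \tag{15}$$

Next, denote the entries of $\Phi(s)$ by $\Phi_{ab}$, and for real $s\ge0$ put
$$\sigma(s)=\sqrt{(\Phi_{11}+\Phi_{22})^2+(\Phi_{12}-\Phi_{21})^2}.$$
The maximum of $\operatorname{tr}(D_\mu\Phi)$ over $|\mu|=t$ is $t\sigma$. Moreover,
$$\sigma^2-4\det\Phi=(\Phi_{11}-\Phi_{22})^2+(\Phi_{12}+\Phi_{21})^2\ge0 .$$
The function $\sigma$ is continuous and bounded, and $\sigma(0)=2$. So for each $t>0$, some $s>0$ satisfies $2s=t\sigma(s)$. For this $s$ and the maximizing $\mu$,
$$E_\mu(s)\le p(s)(s^2-2s^2+s^2)=0.$$
Some coefficient of $E_\mu$ must then be negative. Thus each $t>0$ has an index $j\in\{1,\dots,\rho+1\}$ with
$$\alpha_j-|\beta_j|\,t+\zeta_jt^2<0. \tag{16}$$

Suppose one index serves both $t$ and $t'$ in $[1,\kappa]$, with $t'/t\ge R$. Average the two inequalities (16) with weights $t'/(t+t')$ and $t/(t+t')$. This gives
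$$\alpha_j-|\beta_j|\frac{2tt'}{t+t'}+\zeta_j\,tt'<0 .$$
Since $t'/t\ge R$ implies $2tt'/(t+t')\le\sqrt{tt'}\cos\theta$, this contradicts (15) at $\sqrt{tt'}$. The $\ell+1$ radii $1,R,\dots,R^\ell$ therefore need distinct indices, and $\rho\ge\ell$. ∎

For fixed $\theta$, the least memory for this family thus grows in proportion to $\log\kappa$, even when nonlinear and matrix valued stable filters are allowed.

### VIII. CONCLUDING REMARKS

The eigenvalue condition for derivative action is the first in a sequence of exact conditions, one for each order. Every added term contributes one disc to a chain along the positive real axis, and no other stable shared filter of the same order does better. For replicator dynamics, the same chains determine the least memory of general stable schemes that work for all games with a given spectrum.

The results are local, and the filter is chosen with knowledge of a set that contains the eigenvalues. Our construction also uses widely separated time scales. We have not determined the basins of attraction, the least separation needed at the minimal order, or the least memory of player-specific filters for a single given game.
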